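# Compressive Sensing in Oscillatory Frames without Coherence Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many radar, localization and communication signals are sums of $K$ elements of a continuously parameterized frame. Apart from special cases such as sinusoids, published guarantees for recovering them efficiently require well-separated parameters. We remove this requirement for frames with elements $a(n)e^{jN\phi(n/N,\theta)}$, where $\phi$ is a fixed real-analytic phase, $\theta$ ranges over a fixed compact box, and the envelope $a$ is analytic and unknown.

For one-dimensional signals of length $N$, a polynomial-time algorithm recovers every such sum from $O((K+X)\log^3N\log^2(N/\epsilon))$ random measurements. Here $X\le\binom K2$ counts the pairs of components that cross, in a sense that includes nearby complex intersections of their frequency curves. The error is a constant times the noise plus $\epsilon$ times the total amplitude. In any fixed dimension, $(K\log(N/\epsilon))^{O(1)}$ measurements suffice if the phase is also semialgebraic and is sampled at twice the Nyquist rate; noise is then amplified by a factor of the same form. The algorithm is a matching pursuit whose dictionary contains filtered copies of its own current estimate.

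*Keywords:* compressive sensing, parameterized frames, coherence, chirps, time-varying filters

## 1. Introduction

Compressive sensing (CS) seeks to recover a structured signal $\mathbf x$ from $M$ linear measurements $\mathbf y=\Phi\mathbf x+\mathbf n$. In many applications the structure has the form

$$\mathbf x[n]=\sum_{k=1}^K a_k(n)\,e^{jN\phi(n/N,\theta_k)},\qquad n\in\{0,\dots,N-1\}^m. \tag{1}$$

Physics fixes the phase $\phi$, while the parameters $\theta_k$ and the envelopes $a_k$ are unknown. Linear phases give sinusoids, and polynomial phases give chirps. Phases proportional to the distance between $\theta$ and a sensor position give near-field sources and synthetic aperture returns.

These frames are arbitrarily coherent. For sinusoids, Duarte and Baraniuk [1] addressed this by forbidding coherent pairs of components. They proposed the same remedy for localization, radar and time-frequency frames. The general theory has since kept some form of separation assumption [2, 3, 4]. For sinusoids the assumption can be dropped [5, 6, 7, 8], because the shifts of a sum of $K$ exponentials span only $K$ dimensions. That property already fails for one chirp. For other frames, one can enumerate $N^{O(K)}$ parameter choices, or assume a near-optimal sparse approximation routine, whose construction was left open in [9].

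In this paper we show that efficient signal recovery needs neither separation nor shift invariance. Fix an analytic phase with a compact parameter box, and suppose that the envelopes are analytic.

- For $m=1$, the number of measurements is $K+X$ times logarithmic factors, where $X$ counts crossing pairs (Theorem 2). Up to these factors it is at most $K^2$. It is $K$ when the components do not cross, however close they are.
- For any fixed $m$, the number is polynomial in $K$ and $\log(N/\epsilon)$, provided that the phase is semialgebraic and twice oversampled (Theorem 3). The noise amplification obeys a bound of the same form.

Both guarantees hold for all signals simultaneously, up to an additive error of $\epsilon$ times the total amplitude. The running time is polynomial, with an exponent that depends on the frame but not on $K$. We recover the signal, and make no claim about its parameters.

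The key idea is that the *error* of any estimate is sparse in a dictionary that can be computed from that estimate. Suppose that a few filters $\mathbf T_i$ sum to the identity, and that each maps $\mathbf x$ into a small known subspace. Then

$$\mathbf x-\widehat{\mathbf x}=\sum_i(\mathbf T_i\mathbf x-\mathbf T_i\widehat{\mathbf x})$$

is a short sum of vectors from small computable subspaces. The right filters depend on $\mathbf x$, but a greedy search can exploit them if they belong to a fixed library of polynomial size.

Section 2 sets out the model. Section 3 turns this observation into an algorithm, and Section 4 applies it to (1). Section 5 discusses earlier work. The libraries are constructed in the appendices.

## 2. Background

Throughout, $N\ge4$, $0<\epsilon\le1/2$, $L=\log(N/\epsilon)$, and $\bar N=N^m$. Vector norms are Euclidean, and $\mathbf P_V$ is the orthogonal projection onto $V$. Constants $C,c$ and those implicit in $O(\cdot)$ depend only on the data $m,\phi,\Theta,\rho$ below. Running times count exact arithmetic operations, including standard linear algebra, bounded-degree root finding, and evaluations of $\phi$ and its derivative.

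### 2.1. Compressive sensing

The matrix $\Phi\in\mathbb R^{M\times\bar N}$ has independent $\mathcal N(0,1/M)$ entries, or independent random signs divided by $\sqrt M$. We use a standard restricted isometry bound [10, Ch. 9]. Let $\mathcal V$ consist of at most $e^Z$ subspaces, each of dimension at most $Z$, where $Z\ge1$. If $0<\delta<1$ and $M\ge C\delta^{-2}Z$, then with probability at least $1-2e^{-Z}$ we have $\|\Phi\|\le2\sqrt{\bar N}$ and

$$|\langle\Phi\mathbf u,\Phi\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|\le\delta\|\mathbf u\|\|\mathbf v\|\qquad(\mathbf u,\mathbf v\in V,\ V\in\mathcal V). \tag{2}$$

### 2.2. Oscillatory frames

Let $\Theta\subset\mathbb R^p$ be a compact box, and let $\phi$ be real-valued and analytic near $[0,1]^m\times\Theta$. We normalize $\phi(0,\theta)=0$ by moving a unimodular constant into each envelope. Put

$$\phi_\theta(z)=N\phi(z/N,\theta),\qquad \Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,N])<\rho N\}.$$

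The constant $\rho>0$ is small enough that $\phi$ extends holomorphically to a neighborhood of $\overline{(\Omega/N)^m}\times\Theta$.

For $m\ge2$, each envelope $a_k$ is holomorphic on $\Omega^m$, with $|a_k|\le A_k$.

For $m=1$ we also allow pulses. Given an integer interval $J$ with $|J|$ points, let $\mathbb D_J$ be the open disc with the same center and radius $|J|/2$. Write $R\mathbb D_J$ for its concentric dilate. Component $k$ vanishes outside an unknown interval $J_k$. On $J_k$, its envelope is the restriction of a holomorphic function on $\mathbb D_{J_k}\cap\Omega$ with $|a_k|\le A_k$.

In both cases, $A=\sum_kA_k$ is the *total amplitude*.

**Definition 1.** For $m=1$, components $k\ne l$ *cross* if $J_k\cap J_l\ne\emptyset$ and one of the following holds:

- $J_k\ne J_l$;
- for some integer $q$, the function $\phi_{\theta_k}'-\phi_{\theta_l}'-2\pi q$ has an isolated zero in $\mathbb D_{J_k}\cap\Omega$.

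The number of crossing pairs is denoted by $X$.

Full-length sinusoids never cross. Full-length linear chirps cross only if their frequency lines meet, modulo $2\pi$, within the observation window.

### 2.3. Zero-free functions

Both library constructions use the following classical estimate.

**Lemma 1.** *Let $g$ be holomorphic and zero-free on a disc of radius $R$. Suppose that $g$ is constant or takes each value at most $d$ times. Then $|g'/g|\le Cd/R$ on the concentric disc of radius $R/2$.*

*Proof.* By Bloch's theorem [11, Ch. XII], the image of $\log g$ contains a disc of radius $cR|g'(z)/g(z)|$ for each $z$ in the smaller disc. A disc of radius greater than $\pi d$ contains $d+1$ points with the same exponential. □

## 3. Filter Pursuit

### 3.1. Structured signal model

A *library* $\mathcal L$ of *width* $r\ge1$ is a finite set of pairs $(\mathbf T,U)$. Here $\mathbf T$ is a Hermitian $\bar N\times\bar N$ matrix, and $U$ is a subspace of dimension at most $r$.

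**Definition 2.** A signal $\mathbf x$ is *$(D,\gamma,\tau)$-resolved* by $\mathcal L$ if there is a list of at most $D$ pairs $(\mathbf T_i,U_i)\in\mathcal L$ such that

- (R1) $\mathbf I\preceq\sum_i\mathbf T_i\preceq\gamma\mathbf I$;
- (R2) $\sum_i\|\mathbf T_i\mathbf v\|\le\sqrt D\,\|\mathbf v\|$ for every $\mathbf v$;
- (R3) $\sum_i\operatorname{dist}(\mathbf T_i\mathbf x,U_i)\le\tau$.

For example, the coordinate projections, paired with their ranges, $(\bar N,1,0)$-resolve every signal. We include these pairs in the libraries of Section 4.

### 3.2. Recovery algorithm

Algorithm 1 is given the library, but not the list in Definition 2.

> **Algorithm 1** Filter pursuit
>
> **Inputs:** $\Phi$, $\mathbf y$, library $\mathcal L$ of width $r$, bound $D$, accuracy $\epsilon$
>
> **Output:** signal estimate $\widehat{\mathbf x}$
>
> Initialize $\widehat{\mathbf x}=0$. Repeat at most $\lceil200D\log(1/\epsilon)\rceil$ times:
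>
> 1. Set $\mathbf b=\Phi^H(\mathbf y-\Phi\widehat{\mathbf x})$.
> 2. Among the spaces $W=U+\operatorname{span}(\mathbf T\widehat{\mathbf x})$ with $(\mathbf T,U)\in\mathcal L$, choose one that maximizes $\|\mathbf P_W\mathbf b\|$. Set $\mathbf u=\frac12\mathbf P_W\mathbf b$.
> 3. If $\|\mathbf u\|\le\epsilon\|\mathbf y\|/\sqrt D$, stop.
> 4. Round $\mathbf u$ to $\mathbf w\in W$, and set $\widehat{\mathbf x}\leftarrow\widehat{\mathbf x}+\mathbf w$.

To round, take the orthonormal basis of $W$ given by Gram–Schmidt applied to a fixed basis of $U$ followed by $\mathbf T\widehat{\mathbf x}$. Choose $h\in\|\mathbf y\|2^{\mathbb Z}$ with $\|\mathbf u\|/4<h\le\|\mathbf u\|/2$. Round the real and imaginary parts of the coordinates of $\mathbf u$ to the nearest multiples of $h/\sqrt{r+1}$. Then $\|\mathbf w-\mathbf u\|\le\|\mathbf u\|/2$. Rounding makes the set of possible trajectories small enough for one matrix $\Phi$ to serve them all.

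### 3.3. Required number of measurements

**Theorem 1.** *Let $Z=CD\log(1/\epsilon)\,\big(r+\log(|\mathcal L|D/\epsilon)\big)$ and $M\ge C\gamma Z$. With probability at least $1-2e^{-Z}$, the following holds for every $\tau\ge0$, every $(D,\gamma,\tau)$-resolved $\mathbf x$, and every $\mathbf n$. Given $\mathbf y=\Phi\mathbf x+\mathbf n$, Algorithm 1 returns $\widehat{\mathbf x}$ with*

$$\|\mathbf x-\widehat{\mathbf x}\|\le C\sqrt\gamma\,\Big(\|\mathbf n\|+\sqrt{\bar N}\,(\tau+\epsilon\|\mathbf x\|)\Big).$$

*Proof.* We may assume $\mathbf y\ne0$.

*Counting trajectories.* Consider steps with $\epsilon/\sqrt D<\|\mathbf u\|/\|\mathbf y\|\le1$. Each is specified by a library pair, one of $O(\log(D/\epsilon))$ values of $h/\|\mathbf y\|$, and an integer vector in $\mathbb R^{2r+2}$ of norm at most $6\sqrt{r+1}$. A volume comparison bounds the number of such vectors by $e^{O(r)}$. The normalized iterates $\widehat{\mathbf x}/\|\mathbf y\|$ reachable by these steps therefore lie in a set of size at most $e^{Z/2}$ that does not depend on $\Phi$.

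For each $\widehat{\mathbf x}$ in this set and each list of at most $D$ library pairs, put $\mathbf G=\sum_i\mathbf T_i$ and

$$V=\operatorname{span}\{\widehat{\mathbf x},\mathbf T_1\widehat{\mathbf x},\mathbf T_2\widehat{\mathbf x},\dots\}+\sum_iU_i+\mathbf G^\dagger\sum_iU_i,$$

where $\dagger$ denotes the pseudoinverse. This defines a family $\mathcal V$ of at most $e^Z$ spaces of dimension at most $Z$. We work on the event of Section 2.1 with $\delta=1/(4\sqrt\gamma)$.

*Every step decreases the residual.* Each candidate $W$ lies in a member of $\mathcal V$. Hence one step decreases $\|\mathbf y-\Phi\widehat{\mathbf x}\|^2$ by

$$2\operatorname{Re}\langle\mathbf b,\mathbf w\rangle-\|\Phi\mathbf w\|^2\ge4\operatorname{Re}\langle\mathbf u,\mathbf w\rangle-2\|\mathbf w\|^2=2\|\mathbf u\|^2-2\|\mathbf u-\mathbf w\|^2\ge\tfrac32\|\mathbf u\|^2. \tag{3}$$

Also $\|\mathbf u\|\le\|\mathbf y-\Phi\widehat{\mathbf x}\|\le\|\mathbf y\|$. By induction, the actual trajectory stays in the counted set.

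*A large error forces a large step.* Take the list that resolves $\mathbf x$, and define

$$\mathbf p_i=\mathbf P_{U_i}\mathbf T_i\mathbf x,\qquad\mathbf x^\circ=\mathbf G^{-1}\sum_i\mathbf p_i,\qquad\mathbf e=\mathbf x^\circ-\widehat{\mathbf x},\qquad\mathbf n'=\mathbf y-\Phi\mathbf x^\circ.$$

By (R1) and (R3), $\|\mathbf x-\mathbf x^\circ\|\le\tau$. Set

$$\nu_0=\max_{V\in\mathcal V}\|\mathbf P_V\Phi^H\mathbf n\|\le2\|\mathbf n\|,\qquad \nu=\nu_0+(1+2\|\Phi\|)\tau.$$

Then $|\langle\mathbf n',\Phi\mathbf v\rangle|\le\nu\|\mathbf v\|$ whenever $\mathbf v\in V\in\mathcal V$.

Suppose that $\|\mathbf e\|\ge4\sqrt\gamma\,\nu$. We have $\mathbf G\mathbf e=\sum_i\mathbf w_i$, where each $\mathbf w_i=\mathbf p_i-\mathbf T_i\widehat{\mathbf x}$ lies in a candidate space. By (R2) and (R3),

$$\sum_i\|\mathbf w_i\|\le\tau+\sqrt D\,(\|\mathbf e\|+\tau)\le2\sqrt D\,\|\mathbf e\|.$$

Let $q=\langle\mathbf G\mathbf e,\mathbf e\rangle^{1/2}$, so that $\|\mathbf e\|\le q$ and $\|\mathbf G\mathbf e\|\le\sqrt\gamma\,q$. The vectors $\mathbf e$ and $\mathbf G\mathbf e$ lie in the same $V$. Thus (2) gives

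$$\operatorname{Re}\langle\mathbf b,\mathbf G\mathbf e\rangle=\operatorname{Re}\langle\Phi\mathbf e+\mathbf n',\Phi\mathbf G\mathbf e\rangle\ge\tfrac34q^2-\nu\sqrt\gamma\,q\ge\tfrac12\|\mathbf e\|^2.$$

The left side is at most $2\|\mathbf u\|\sum_i\|\mathbf w_i\|$. Therefore

$$\|\mathbf u\|\ge\|\mathbf e\|/(8\sqrt D). \tag{4}$$

*Convergence.* The quantity

$$\Delta=\|\mathbf y-\Phi\widehat{\mathbf x}\|^2-\|\mathbf n'\|^2=\|\Phi\mathbf e\|^2+2\operatorname{Re}\langle\mathbf n',\Phi\mathbf e\rangle$$

is nonincreasing and is initially at most $\|\mathbf y\|^2$. If $\|\mathbf e\|<4\sqrt\gamma\nu$, then $\Delta\le28\gamma\nu^2$. Otherwise $\|\mathbf e\|^2/4\le\Delta\le2\|\mathbf e\|^2$, and (3)–(4) show that the next step decreases $\Delta$ by at least $\Delta/(100D)$. A full run thus ends with $\Delta\le\max(28\gamma\nu^2,\epsilon^2\|\mathbf y\|^2)$. After an early stop, (4) gives $\|\mathbf e\|\le\max(4\sqrt\gamma\nu,8\epsilon\|\mathbf y\|)$. In either case,

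$$\|\mathbf x-\widehat{\mathbf x}\|\le12\sqrt\gamma\,\nu+8\epsilon\|\mathbf y\|, \tag{5}$$

and the theorem follows. □

## 4. Compressive Sensing in Oscillatory Frames

### 4.1. One-dimensional signals

The instantaneous frequencies of the components divide the time-frequency plane into cells. We construct filters for these cells that sum exactly to the identity. They have no transition bands, so neighboring curves may be arbitrarily close. Their leakage need not be small, but it lies near a known subspace of polylogarithmic dimension. The details are in Appendix A.

**Lemma 2.** *Let $m=1$. There is an explicit library of size $O(N^{4p+1})$ and width $O(L\log N)$ that $(C(K+X)\log^2N,\,1,\,\epsilon A)$-resolves every signal of Section 2.2.*

**Theorem 2.** *Let $m=1$, let $\phi$ be any analytic phase as in Section 2.2, and let $\kappa\ge1$. Suppose that*

$$M\ge M_0:=C\kappa\log^3N\,\log^2(N/\epsilon).$$

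*With probability at least $1-1/N$, for every signal of Section 2.2 with $K+X\le\kappa$ and every $\mathbf n$, filter pursuit returns $\widehat{\mathbf x}$ with*

$$\|\mathbf x-\widehat{\mathbf x}\|\le C\|\mathbf n\|+\epsilon A.$$

*The running time, including construction of the library, is polynomial in $N$ and $M$.*

*Proof.* Apply Lemma 2 and Theorem 1 with $\epsilon/(CN)$ in place of $\epsilon$, and use $\|\mathbf x\|\le\sqrt N A$. There are at most $M$ iterations, each making one pass through the library. □

The choice $\kappa=K^2$ covers every configuration of $K$ components. When $X=0$, the bound is optimal up to logarithmic factors already for sinusoids, since that model contains a $K$-dimensional subspace spanned by orthogonal tones.

### 4.2. Multidimensional signals

For $m\ge2$, two frequency fields can agree along a curved hypersurface. Appendix B handles this by passing to curved coordinates in which every pairwise phase difference has a nearly constant gradient.

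**Lemma 3.** *In the setting of Section 2.2 with $m\ge2$, suppose that $\phi$ is semialgebraic and that $|\partial\phi/\partial t_i|\le\pi/2$ on $[0,1]^m\times\Theta$ for each $i$. Given $K$, there is a library of size $N^{O(1)}$ and width $L^{O(1)}$ that $(D,\gamma,\epsilon A)$-resolves every signal (1), with $D,\gamma\le(KL)^C$. It can be constructed in time $(N/\epsilon)^{O(1)}$.*

**Theorem 3.** *Under the assumptions of Lemma 3, let $M\ge M_0:=(K\log(N/\epsilon))^C$. With probability at least $1-1/N$, for every signal (1) and every $\mathbf n$, filter pursuit returns $\widehat{\mathbf x}$ with*

$$\|\mathbf x-\widehat{\mathbf x}\|\le(K\log(N/\epsilon))^C\|\mathbf n\|+\epsilon A.$$

*The running time is polynomial in $N$ and $M$, after a signal-independent precomputation of length $(KN/\epsilon)^{O(1)}$.*

*Proof.* Apply Lemma 3 and Theorem 1 with a sufficiently large fixed power of $\epsilon/(KN)$ in place of $\epsilon$. □

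Subject to the sampling condition, this covers multivariate polynomial phases of any fixed degree. It also covers exact spherical waves on a planar array, for sources in a box that is disjoint from the array.

### 4.3. White noise

**Corollary 1.** *In Theorem 2 or 3, suppose that $\mathbf n$ is independent of $\Phi$ and has independent centered Gaussian entries of variance $\sigma^2$. Suppose also that $M\le\bar N$. With probability at least $1-2/N$,*

$$\|\mathbf x-\widehat{\mathbf x}\|\le C\sigma\sqrt{M_0}+\epsilon A.$$

*The same bound holds for denoising, that is, for $\Phi=\mathbf I$.*

*Proof.* The identity satisfies (2). In both cases $\nu_0\le2\max_V\|\mathbf P_{\Phi V}\mathbf n\|$. Chi-square tails and a union bound give $\nu_0\le C\sigma\sqrt Z$ and $\|\mathbf n\|\le C\sigma\sqrt{\bar N}$. Substitute these in (5). We have $\gamma Z\le M_0$, and the accuracy passed to Algorithm 1 is below $1/\bar N$. □

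## 5. Related Work and Extensions

Coherence inhibition [1], band exclusion [2], and convex methods for continuous dictionaries [3, 4] assume separation. Under that assumption they can also locate the parameters, and they can use fewer measurements than Theorem 2 when many well-separated components cross. Positivity can replace separation for certain kernels [12]. Lifted convex programs have been proposed for near-field arrays [13]. Chirplet transforms treat fully sampled crossing components whose chirp rates differ [14]. We know of no published polynomial-time guarantee for general analytic phases with arbitrary parameters and complex amplitudes.

For exponentials, Hankel nuclear norm minimization gives exact recovery without separation from $O(K\log^2N)$ scaled Gaussian measurements [5]. A faster algorithm, whose bound involves a condition number, appears in [6]. Gap-free interpolation and denoising are treated in [7, 8]. We do not improve the logarithmic factors of [5] in that special case.

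Several ingredients have antecedents. Algorithm 1 builds on matching pursuit [15], and its directions $\mathbf T\widehat{\mathbf x}$ resemble away steps [16]. Describing a signal by the existence of good filters follows Juditsky and Nemirovski [17], whose filters are convolutions. Counting quantized outputs is familiar from compression-based CS [18]. The stationary counterpart of our leakage estimate is the low-rank correction of the prolate matrix in [19]. Lemma 6 below is an analytic parameterization in the tradition of [20, 21]. We prove it directly because each chart must depend on only boundedly many input functions, as the cells do in [22].

Two limitations remain. First, $M$ grows with $\log(1/\epsilon)$, and the error $\epsilon A$ is measured against the amplitudes rather than against $\|\mathbf x\|$. Second, we do not know whether the term $X$ is necessary for efficient algorithms. There is evidence of a quadratic computational gap for other correlated designs [23], but it does not apply to our frames.

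## 6. Conclusions

Coherence does not prevent polynomial-time CS in one-dimensional analytic oscillatory frames, or in their twice oversampled semialgebraic counterparts in any fixed dimension. In one dimension, the extra cost in our bound comes from crossings and does not depend on how close the components are. The libraries are large, and we have not tested the algorithm numerically. Finding a fast way to search them is the main obstacle to practical use.

## Appendix A. Proof of Lemma 2

In both appendices, *negligible* means at most $(\epsilon/N)^{C_1}$. The constant $C_1$ can be made as large as needed by increasing the constants in the construction. Put $\kappa=K+X$. We may assume $\kappa\le N$, since otherwise the coordinate projections suffice.

### A.1. Time-varying filters

A *curve* is a function $\chi(z)=\phi_\theta(z)+2\pi qz$ with $q\in\mathbb Z$. Curves that differ by an integer multiple of $2\pi z$ are *aliases*.

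For an integer interval $I$ with $2\mathbb D_I\subset\Omega$, write $\chi_1\le_I\chi_2$ if $\operatorname{Re}(\chi_2-\chi_1)'\ge0$ on $2\mathbb D_I$. This is a partial order, since curves are real on the real axis and vanish at $0$. It passes to subintervals.

Let $c_I$ be the center of $I$. Set $s(z)=(z-c_I)/|I|$ and

$$\Xi(z,w)=\frac{\sqrt{1-s(z)^2}\,\sqrt{1-s(w)^2}}{1-s(z)s(w)}.$$

This function is holomorphic and bounded on $\mathbb D_I^2$, and $\Xi(z,w)=1+O((z-w)^2)$. Define a Hermitian matrix supported on $I\times I$ by

$$\mathbf H_{I,\chi}[n,n']=\frac{\Xi(n,n')\,e^{j(\chi(n)-\chi(n'))}}{2\pi j(n-n')}\quad(n\ne n'),\qquad\mathbf H_{I,\chi}[n,n]=\frac{\chi'(n)}{2\pi}.$$

With $\mathbf 1_I$ denoting the projection onto the coordinates in $I$,

$$\mathbf H_{I,\chi+2\pi z}=\mathbf H_{I,\chi}+\mathbf 1_I. \tag{A.1}$$

**Lemma 4.** *If $\chi_1\le_I\chi_2$, then $\mathbf H_{I,\chi_1}\preceq\mathbf H_{I,\chi_2}$.*

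*Proof.* The map $\zeta=s/(1+s^2)$ takes the upper half of $2\mathbb D_I$ conformally onto the upper half-plane. Direct calculation gives

$$\frac{\Xi(n,n')}{n-n'}=\frac{\sqrt{\zeta'(n)\zeta'(n')}}{\zeta(n)-\zeta(n')}.$$

Integrating $(\chi_2-\chi_1)'$ vertically shows that $\beta=e^{j(\chi_2-\chi_1)}$ has modulus at most one on the upper half-disc. Pick's theorem [24, Ch. I] then says that the matrix

$$\left[\frac{\beta(z_n)\overline{\beta(z_{n'})}-1}{j\big(\zeta(z_n)-\overline{\zeta(z_{n'})}\big)}\right]_{n,n'\in I}$$

is positive semidefinite for any points $z_n$ in that half-disc. Take $z_n=n+jy$ and let $y\downarrow0$. The diagonal entries tend to $(\chi_2-\chi_1)'(n)/\zeta'(n)$. Congruence by $\operatorname{diag}\big(e^{j\chi_1(n)}\sqrt{\zeta'(n)/2\pi}\big)$ turns the limit into $\mathbf H_{I,\chi_2}-\mathbf H_{I,\chi_1}$. □

Fix an $N^{-2}$-net of $\Theta$. For each alias class, round the parameter of one representative to the net, and extend this rounding to its aliases. The resulting curves $\tilde\chi$ satisfy $|\tilde\chi-\chi|\le C/N$ and $|\tilde\chi'-\chi'|\le C/N^2$ on $\Omega$. Every matrix entry changes by $O(N^{-2})$, so

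$$\|\mathbf H_{I,\tilde\chi}-\mathbf H_{I,\chi}\|\le C/N. \tag{A.2}$$

Let $\mathcal C$ be the circle with center $c_I$ and radius $|I|/2-1/4$. Partition $I$ into $O(\log N)$ blocks, each of diameter at most half its distance from $\mathcal C$. Let $U_{I,\tilde\chi}$ consist of the vectors supported on $I$ that equal $e^{j\tilde\chi}$ times a polynomial of degree at most $CL$ on each block. Its dimension is $O(L\log N)$.

Taylor expansion about the block centers converges geometrically. Hence $\mathbf 1_Ie^{j\tilde\chi}u$ is within a negligible distance of $U_{I,\tilde\chi}$ whenever

$$u\text{ is holomorphic inside }\mathcal C\text{ and }|u(z)|\le CN/\operatorname{dist}(z,\mathcal C). \tag{A.3}$$

**Lemma 5.** *Let $\psi=ae^{j\varphi}$, where $a$ is holomorphic with $|a|\le1$ on $\mathbb D_I$, and $\varphi$ is a curve with $\chi\le_I\varphi\le_I\chi+2\pi z$. Then some $u$ satisfying (A.3) obeys*

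$$(\mathbf H_{I,\tilde\chi}\psi)[n]=\frac{\psi'(n)}{2\pi j}-\frac{\psi(n)}2+e^{j\tilde\chi(n)}u(n)\qquad(n\in I).$$

*Proof.* Put $g=\psi e^{-j\tilde\chi}$. Vertical integration of the two order relations gives $|g(z)|\le C\max(1,|e^{2\pi jz}|)$. The circle $\mathcal C$ stays at distance at least $1/4$ from the integers, so $|g(z)|\le C|e^{2\pi jz}-1|$ on it. Thus

$$u(w)=\frac1{2\pi j}\oint_{\mathcal C}\frac{\Xi(w,z)\,g(z)}{(w-z)(e^{2\pi jz}-1)}\,dz$$

satisfies (A.3). For $w=n\in I$, the residue theorem gives

$$u(n)=\sum_{n'\in I\setminus\{n\}}\frac{\Xi(n,n')\,g(n')}{2\pi j(n-n')}-\frac{g'(n)}{2\pi j}+\frac{g(n)}2.$$

Multiply by $e^{j\tilde\chi(n)}$ and use $\psi'=e^{j\tilde\chi}(g'+j\tilde\chi'g)$. □

### A.2. Counting crossings

Bisect $\{0,\dots,N-1\}$ recursively, as evenly as possible, to obtain a tree of intervals. Component $k$ is *present* on a node $I$ if $J_k$ meets $I$. A present component $k$ is *settled* on $I$ if

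- $2\mathbb D_I\subset\Omega$;
- every present component $l$ has $I\subset J_l$;
- $\phi_{\theta_k}$ is comparable under $\le_I$ with every alias of every present curve.

The other present components are *unsettled*. A settled component stays settled on all descendants. We claim that

$$\sum_I\#\{\text{components unsettled on }I\}\le C\kappa\log N. \tag{A.4}$$

The fibers of a projection of a compact semianalytic set have a uniformly bounded number of connected components [25, Thm. 3.14]. Apply this after rescaling by $N$, noting that the functions $\phi_\theta'$ are uniformly bounded. It follows that each $\phi_\theta'-\phi_{\theta'}'$ is constant or takes every value at most $d$ times on $\Omega$, where $d=O(1)$.

By Lemma 1, there is therefore a constant $R\ge4$ with the following property. If $R\mathbb D_I\subset\Omega$ and $(\chi_2-\chi_1)'$ has no isolated zero in $R\mathbb D_I$, then $\chi_1$ and $\chi_2$ are comparable. Indeed, this derivative either vanishes identically, or is real and nonzero at $c_I$ with argument changing by less than $\pi/2$ on $2\mathbb D_I$.

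Fix a component $k$ and a depth. Only $O(1)$ nodes meeting $J_k$ fail to satisfy $R\mathbb D_I\subset\mathbb D_{J_k}\cap\Omega$. On the remaining nodes, only a component $l$ that crosses $k$ can leave $k$ unsettled. This requires that $I$ contain an endpoint of $J_l$, or that $R\mathbb D_I$ contain an isolated zero of some $\phi_{\theta_k}'-\phi_{\theta_l}'-2\pi q$. There are $O(1)$ such points, and each affects $O(1)$ nodes at this depth. Summing over $l$, $k$ and the depths proves (A.4).

### A.3. Resolving the identity

The settled curves on $I$, with all their aliases, form a chain that is invariant under addition of $2\pi z$. A *band* of $I$ is a consecutive pair $b=(\chi_1,\chi_2)$ in this chain, taken modulo that shift. It is *open* if an alias of an unsettled curve lies between $\chi_1$ and $\chi_2$, and *closed* otherwise. Each unsettled component lies in exactly one band. For $I'\subset I$, put

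$$\mathbf T_{I',b}=\mathbf H_{I',\tilde\chi_2}-\mathbf H_{I',\tilde\chi_1}.$$

If nothing is settled on $I$, we use a single *trivial* band with $\mathbf T_{I',b}=\mathbf 1_{I'}$. It is open exactly when some component is present.

By (A.1), $\sum_b\mathbf T_{I',b}=\mathbf 1_{I'}$, where $b$ runs over the bands of $I$. The bands of a child refine those of its parent.

Start from $\mathbf I=\sum_b\mathbf T_{\mathrm{root},b}$. Whenever a term $\mathbf T_{I,b}$ has $b$ open and $I$ has children $I_1,I_2$, substitute

$$\mathbf T_{I,b}=\big(\mathbf T_{I,b}-\mathbf T_{I_1,b}-\mathbf T_{I_2,b}\big)+\sum_{i=1}^2\ \sum_{\substack{b'\text{ band of }I_i\\ b'\subset b}}\mathbf T_{I_i,b'}.$$

Keep the parenthesis as a single *difference term*, and continue with the other terms. This expresses $\mathbf I$ as a sum of difference terms, closed-band terms, and terms supported on one coordinate. Thus (R1) holds with $\gamma=1$.

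The number of terms created by a substitution is at most a constant times the number of unsettled components in $b$. By (A.4), the final sum has $S\le C\kappa\log N$ terms.

*Verification of (R2).* First use the unrounded curves. By Lemma 4, the filters $\mathbf T_{I',b}$ for the bands of $I$ are positive semidefinite, and they sum to $\mathbf 1_{I'}$. Hence

$$\sum_b\|\mathbf T_{I',b}\mathbf v\|^2\le\sum_b\langle\mathbf T_{I',b}\mathbf v,\mathbf v\rangle=\|\mathbf 1_{I'}\mathbf v\|^2.$$

Apply this with $I'=I,I_1,I_2$ and sum over the tree. The final terms then satisfy $\sum_i\|\mathbf T_i\mathbf v\|^2\le C\log N\,\|\mathbf v\|^2$. For the rounded curves, Cauchy–Schwarz and (A.2) give

$$\sum_i\|\mathbf T_i\mathbf v\|\le C\big(\sqrt{S\log N}+S/N\big)\|\mathbf v\|\le C\sqrt\kappa\,\log N\,\|\mathbf v\|.$$

*Verification of (R3).* Pair a term supported on one coordinate with that coordinate's span. A closed trivial band annihilates $\mathbf x$, and the difference term of a trivial band is zero.

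For the other terms, write $\psi_l=a_le^{j\phi_{\theta_l}}$ for the present components. For a settled curve $\chi$, let $q_l(\chi)$ be the least $q$ with $\chi\le_I\phi_{\theta_l}+2\pi qz$. By comparability, Lemma 5 applies to this alias on every $I'\subset I$. Passing to the alias leaves the samples of $\psi_l$ unchanged and adds $q\psi_l(n)$ to $\psi_l'(n)/2\pi j$. Subtracting the formulas for the two edges of $b$ gives

$$\mathbf T_{I',b}\mathbf x\in\mathbf 1_{I'}\sum_l\big(q_l(\chi_2)-q_l(\chi_1)\big)\psi_l+U_{I',\tilde\chi_1}+U_{I',\tilde\chi_2},$$

up to a negligible multiple of $A$.

In a difference term, the sums over $l$ cancel because $\mathbf 1_I=\mathbf 1_{I_1}+\mathbf 1_{I_2}$. We pair the term with the sum of the six spaces that remain.

In a closed band, the coefficient of $\psi_l$ is zero unless $\chi_1$ is an alias of $\phi_{\theta_l}$, and then it is one. In that case $a_le^{j(\chi_1-\tilde\chi_1)}$ is $A_l$ times a function satisfying (A.3). We may therefore pair the term with $U_{I,\tilde\chi_1}+U_{I,\tilde\chi_2}$. Summing the $S$ errors proves (R3).

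Each pair is determined by its type, a node, two net points and two bounded integers. The library of all such pairs has size $O(N^{4p+1})$. □

## Appendix B. Proof of Lemma 3

### B.1. Charts that flatten phase differences

Let $\mathbb P_R=\{z:\max_i|z_i|<R\}$. A scalar- or vector-valued holomorphic function $g$ on $\mathbb P_R$ is *$\eta$-flat* if $\|g(z)-g(0)\|\le\eta\|g(0)\|$ throughout $\mathbb P_R$.

The *complexity* of a semialgebraic function bounds the number and degrees of the polynomials that describe its graph. Sums, compositions, partial derivatives and ordered polynomial roots preserve bounded complexity [26]. We set such functions to zero where they are undefined.

**Lemma 6.** *Fix $m$, $R\ge2$ and a complexity bound, on which the constants in this lemma may depend. Let $F_1,\dots,F_s:(0,1)^m\to\mathbb C$ be semialgebraic within that bound. Let $0<\eta,\delta\le1/3$ and $P=s\eta^{-1}\log(1/\delta)$. There are at most $P^C$ holomorphic charts $f:\mathbb P_R\to\mathbb C^m$ such that:*

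1. *Each chart maps $(-R,R)^m$ injectively into $(0,1)^m$, with constant nonzero Jacobian determinant. The sets $f([-1,1]^m)$ cover $(0,1)^m$ up to measure $\delta$.*
2. *Each $F_i\circ f$ extends holomorphically to $\mathbb P_R$, where both it and its gradient are $\eta$-flat.*
3. *Given $s,\eta,\delta$, each chart is specified explicitly by $O(1)$ of the $F_i$ and $O(1)$ integers of size at most $P^C$.*

*Proof.* We use induction on $m$; the case $m=0$ is trivial. Write $t=(t',t_m)$, and let $\eta'$ be a small constant multiple of $\eta$. Let $F$ range over the functions $F_i$ and $\partial F_i/\partial t_m$.

Each $F$ is piecewise continuous and algebraic. Thus there are polynomials $Q_F(t,w)$ and $S_F(t)\not\equiv0$ of bounded degree with the following properties. Off $\{S_F=0\}$, the function $F$ is continuous and $F\cdot Q_F(t,F)=0$. Moreover, $S_F$ is divisible by the leading coefficient, the constant coefficient and the discriminant of $Q_F$ in $w$. Consequently, off $\{S_F=0\}$, the function $F$ is locally either zero or a simple nonzero root of $Q_F$. Factor

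$$S_F(t',t_m)=c_F(t')\prod_\alpha\big(t_m-z_\alpha(t')\big)\qquad\text{where }c_F(t')\ne0, \tag{B.1}$$

ordering the complex roots lexicographically. Collect the roots for all $F$, and add the constants $0$ and $1$. This gives $O(s)$ semialgebraic functions $z_\alpha$.

*Construction.* Put $\delta'=c\delta/s$. Consider all functions

$$b=\operatorname{Re}z_\alpha\pm\varrho,\qquad\varrho=\delta'(1+\eta')^i\le1,\quad i=0,1,\dots.$$

For each $b$, apply the lemma in dimension $m-1$ to all the functions $b-z_\alpha$, $c_F$ and $F(\cdot,b(\cdot))$. Use radius $R+1$ and flatness $\eta'$. Divide an exceptional measure of $\delta/2$ equally among the choices of $b$.

Keep a resulting chart $f_0$ if, at $f_0(0)$, we have $0<b<1$, all $c_F\ne0$, and all $|b-z_\alpha|\ge\varrho/2$. For each kept chart define

$$f(u,v)=\big(f_0(u),\ b(f_0(u))+\eta'\varrho v\big).$$

The count and property 3 follow by induction, since each function passed down involves at most two of the $F_i$. Injectivity and the constant Jacobian follow from the triangular form.

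*Covering.* For a point $t$, let $d=\min_\alpha|t_m-\operatorname{Re}z_\alpha(t')|$. Outside a set of measure $\delta/2$, we have $d\ge\delta'$ and all $c_F(t')\ne0$. Choose $\varrho\le d<(1+\eta')\varrho$, and form $b$ from a minimizing root, on the side of $t_m$. Then

$$|t_m-b(t')|=d-\varrho\le\eta'\varrho,\qquad 0<b(t')<1,\qquad |b(t')-z_\alpha(t')|\ge\varrho\ \text{ for all }\alpha.$$

By flatness, a chart $f_0$ for this $b$ that covers $t'$ is kept. The corresponding $f$ covers $t$.

*Flatness.* On a kept chart, $|b-z_\alpha|\ge\varrho/4$ throughout $\mathbb P_{R+1}$. In particular, real points with $|v|<1/(4\eta')$ map into $(0,1)^m$. Analytic continuation of (B.1) shows that $S_F\circ f$ has no zero on the simply connected domain

$$u\in\mathbb P_{R+1},\qquad|v|<1/(4\eta').$$

Hence $F\circ f$ continues to this domain, either as zero or as a zero-free simple root of $Q_F$.

In the second case, fix $u$. If a value $w$ is taken at more than $\deg Q_F$ points $v$, then $w$ is a root for every $v$. Since the roots are simple, the branch is then constant. Lemma 1 therefore applies, and gives

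$$(F\circ f)(u,v)=(F\circ f)(u,0)\,(1+O(\eta'))\qquad(|v|<R).$$

The first factor is $\eta'$-flat by induction, so $F\circ f$ is $O(\eta')$-flat. The same is then true of $B=\partial_v(F_i\circ f)=\eta'\varrho\,(\partial F_i/\partial t_m)\circ f$. Cauchy's estimate gives $\|\nabla_uB\|\le C\eta'|B(0)|$ on $\mathbb P_R$. Integrating in $v$ yields

$$\nabla_u(F_i\circ f)(u,v)=\nabla_u(F_i\circ f)(u,0)+O(\eta'|B(0)|).$$

The first term on the right is $\eta'$-flat by induction. The full gradient is therefore $O(\eta')$-flat, which proves property 2. □

### B.2. From samples to functions

Let $\Lambda=\lceil CL^2\rceil$. We may assume $K\le\bar N$ and $\Lambda\le cN$, since otherwise the coordinate projections suffice. Move each $\theta_k$ to a $1/N$-net of $\Theta$. This multiplies its envelope by a bounded holomorphic function.

Call a coordinate value *interior* if it lies in $[\Lambda,N-1-\Lambda]$. A *slice* is obtained by fixing some coordinates at non-interior values and letting the other $m'$ coordinates range freely. There are $(2\Lambda+1)^m$ slices. Each sample belongs to at most $2^m$ slices, and there is exactly one in which all its free coordinates are interior. For slices with $m'=0$ we use coordinate projections.

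On any other slice, extend the data $\mathbf v$ by zero and define

$$E\mathbf v(t)=\sum_n\mathbf v[n]\prod_i\ell(t_i-n_i),\qquad\ell(t)=\frac{\sin\pi t}{\pi t}e^{-t^2/\Lambda},\qquad\Pi=(\Lambda-1,N-\Lambda)^{m'}.$$

This is Gaussian-regularized sinc interpolation [27]. We need two of its properties.

First, on $\Pi$, the function $E\mathbf x$ agrees with the continuous expression (1) up to a negligible multiple of $A$. To see this, consider a component $\psi$ in one variable at a time. It satisfies $|\psi(z)|\le CA_ke^{2|\operatorname{Im}z|}$ for $|\operatorname{Im}z|\le\Lambda$. Take a rectangle about $t$ of half-height $\Lambda/2$ and half-width $\Lambda/2+O(1)$, with vertical sides through half-integers. By residues, the interpolation error from the enclosed samples is

$$\frac{\sin\pi t}{2\pi j}\oint\frac{\psi(z)\,e^{-(z-t)^2/\Lambda}}{(z-t)\sin\pi z}\,dz=O(A_ke^{-c\Lambda}),$$

because $2+1/2<\pi$. The remaining samples contribute a Gaussian tail of the same order. Since $\sum_n|\ell(t-n)|\le C\Lambda$, we can iterate over the variables.

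Second, the map $\mathbf v\mapsto(E\mathbf v(n+h))_n$ has the one-variable Fourier multiplier

$$\sum_q\hat\ell(\xi+2\pi q)e^{j(\xi+2\pi q)h},\qquad|\xi|\le\pi.$$

Here $\hat\ell$ is the indicator of $[-\pi,\pi]$ convolved with a Gaussian probability density of variance $2/\Lambda$. The multiplier has modulus at most one and equals $1+O(|h|)$. Thus both the $L^2$ norm and the supremum of $E\mathbf v$ are at most $\|\mathbf v\|$. Averaging over $h\in[0,h_0]^{m'}$, with $h_0<1$, also gives

$$\sum_{n\text{ interior}}|\mathbf v[n]|^2\le2h_0^{-m'}\int_\Pi|E\mathbf v|^2+Ch_0^2\|\mathbf v\|^2. \tag{B.2}$$

Identify $\Pi$ affinely with the unit cube. Apply Lemma 6 to the coordinate functions and all differences $\phi_{\theta_k}-\phi_{\theta_l}$, with $R=4$, $\eta=c/K$ and $\delta=N^{-m-1}$. Flatness of the coordinates keeps the complex charts inside $\Omega^{m'}$.

Regard each chart as a map into $\Pi$, and put $g_f=|\det Df|^{1/2}(E\mathbf v)\circ f$. Then $\|g_f\|_{L^2}\le\|\mathbf v\|$, and

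$$\int_\Pi|E\mathbf v|^2\le\sum_f\int_{[-1,1]^{m'}}|g_f|^2+\frac{\|\mathbf v\|^2}N. \tag{B.3}$$

### B.3. Filters in one chart

Write $\phi_{\theta_k}(f(u))=\xi_k\cdot u+h_k(u)$ with $\nabla h_k(0)=0$. Then $\|\xi_k\|\le CN$, and flatness says that

$$\|\nabla(h_k-h_l)\|\le\eta\|\xi_k-\xi_l\|\quad\text{on }\mathbb P_4. \tag{B.4}$$

For $i=1,2$, fix a cutoff $0\le w_i\le1$ that equals one on $[-i,i]^{m'}$ and is supported in $[-i-1,i+1]^{m'}$. Choose it in the Gevrey class of order two, so that its derivatives of order $q\ge1$ are at most $(Cq^2)^q$. Let $\mathcal F$ be the unitary Fourier transform.

Suppose that $a$ and $h$ are holomorphic on $\mathbb P_4$, that $|a|\le1$ and $\|\nabla h\|\le\mu$, and that $h$ is real on real points. Then

$$|\mathcal F[w_iae^{jh}](\xi)|\le Ce^{-c\sqrt{\|\xi\|}}\qquad\text{for }\|\xi\|\ge C(1+\mu). \tag{B.5}$$

Indeed, Cauchy's estimate at radius $\min(1/2,q/\mu)$ bounds the $q$th derivative of $ae^{jh}$ in any one variable by $(C(\mu+q))^q$. Leibniz's rule gives $(C(\mu+q^2))^q$ for the product with $w_i$. Integrating by parts $q=\lfloor c\sqrt{\|\xi\|}\rfloor$ times, in the variable where $\xi$ is largest, proves (B.5).

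Define $\mathcal G_kg=\mathcal F[w_1e^{-jh_k}g]$. For $\lambda\ge\Lambda$, we record two consequences of (B.4)–(B.5).

**(a) Empty regions.** Suppose that, for every $l$ and every $\xi\in Y$, we have $\|\xi-\xi_l\|\ge\lambda/8$ and $\|\xi_k-\xi_l\|\le40K\|\xi-\xi_l\|$. Then $\mathcal G_k$ applied to component $l$, in chart coordinates, has $L^2(Y)$ norm at most a negligible multiple of $A_l$. This is (B.5) with $h=h_l-h_k$, evaluated at $\xi-\xi_l$.

**(b) Change of reference.** Suppose that $\|\xi_k-\xi_l\|\le2K\lambda$, and let $Y^+$ be the $\lambda/4$-neighborhood of $Y$. Then

$$\|\mathcal G_kg\|_{L^2(Y)}\le\|\mathcal G_lg\|_{L^2(Y^+)}+\text{negligible}\cdot\|g\|_{L^2}.$$

To see this, note that passing from $\mathcal G_lg$ to $\mathcal G_kg$ amounts to multiplying in space by $w_2e^{j(h_l-h_k)}$. This is a contraction, which handles the part of $\mathcal G_lg$ on $Y^+$. The other part reaches $Y$ only through frequencies of the multiplier beyond $\lambda/4$. These have negligible $L^1$ norm by (B.5).

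We now descend through the scales $\lambda=2^i\Lambda$, starting from the smallest one with $\lambda\ge4\max_k\|\xi_k\|$. At scale $\lambda$, join two indices if their frequencies are within $2\lambda$, and call the connected components *clusters*. A cluster $\Gamma$ has diameter at most $2K\lambda$. Choose a representative $k\in\Gamma$, and set

$$\Gamma_\lambda=\bigcup_{l\in\Gamma}\{\|\xi-\xi_l\|\le\lambda\},\qquad\mathcal E(\Gamma,\lambda)=\int_{\Gamma_\lambda}|\mathcal G_kg|^2.$$

We select pairs $(k,Y)$ in three ways.

1. At the top scale there is one cluster. Select $Y=\{\|\xi\|\ge\lambda/2\}$, which covers the complement of $\Gamma_\lambda$ and satisfies (a).
2. At each scale $\lambda>\Lambda$, select the $O(|\Gamma|)$ grid cubes of diameter $\lambda/8$ that meet $\Gamma_\lambda\setminus\Gamma_{\lambda/4}$. Their points are at least $\lambda/8$ from every $\xi_l$ and within $(2K+2)\lambda$ of $\xi_k$, so they satisfy (a). Apply (b) to $\Gamma'_{\lambda/4}$ for each cluster $\Gamma'\subset\Gamma$ at scale $\lambda/2$. This gives
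$$\mathcal E(\Gamma,\lambda)\le\sum_Y\int_Y|\mathcal G_kg|^2+\sum_{\Gamma'}\mathcal E(\Gamma',\lambda/2)+\text{negligible}\cdot\|g\|_{L^2}^2.$$
3. At scale $\Lambda$, select the grid cubes of diameter $\Lambda/8$ that meet $\Gamma_\Lambda$. On such a cube, truncate the Taylor series of the Fourier kernel about the center at degree $C\Lambda$. This shows that $\mathbf 1_Y\mathcal G_k$ is within a negligible distance of an operator of rank at most $r=C\Lambda^m$.

There are $O(K\log N)$ selected pairs. Summing over the cluster tree and using Plancherel's theorem gives

$$\int_{[-1,1]^{m'}}|g|^2\le\sum_{(k,Y)}\int_Y|\mathcal G_kg|^2+\text{negligible}\cdot\|g\|_{L^2}^2. \tag{B.6}$$

### B.4. The library

For each slice, chart and selected pair, define $\mathcal R\mathbf v=\mathbf 1_Y\mathcal G_kg_f$, where $g_f$ is formed from the restriction of $\mathbf v$ to the slice. Include the coordinate projections for the slices with $m'=0$. This gives $S\le(KL)^C$ contractions.

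Combine (B.2), (B.3) and (B.6), and sum over the slices. For a small constant $h_0$ and large $N$, which our reduction $\Lambda\le cN$ ensures, the error terms total at most $\|\mathbf v\|^2/2$. Hence there is a constant $C_0$ such that the matrices $\mathbf T=C_0\mathcal R^*\mathcal R$ sum to at least $2\mathbf I$. Conditions (R1) and (R2) hold with $\gamma=O(S)$ and $D=O(S^2)$.

Pair each $\mathbf T$ with the span $U$ of its $r$ leading eigenvectors, or with the whole space if $r\ge\bar N$. For pairs of the first two kinds, $\|\mathbf T\mathbf x\|$ is a negligible multiple of $A$, by (a) and the accuracy of $E$. For the third kind and the coordinate projections, all other eigenvalues are negligible. This proves (R3).

By property 3 of Lemma 6, each $\mathbf T$ is specified by $O(1)$ net points and $O(1)$ integers of size $N^{O(1)}$. Let the library contain the matrices from all such descriptions. Descriptions that do not come from a valid chart may be assigned any Hermitian matrix.

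Finally, for valid charts the matrix entries are integrals in bounded dimension, with ranges and Lipschitz constants of size $N^{O(1)}$. The exterior region is handled by subtracting the integral over a ball from Plancherel's identity. Riemann sums compute the entries to negligible error in time $(N/\epsilon)^{O(1)}$. Conditions (R1)–(R3) survive this perturbation when $U$ is taken from the computed Hermitian matrix. □
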